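\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title{Stably Invertible Generation of Manifolds\\ with One Extra Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which latent spaces can generate a given data manifold by a map that can be stably inverted? We show that with one spare dimension only the fundamental group matters. Call a Lipschitz generator \emph{stable} if it pushes the prior exactly to the data distribution and the conditional law of the latent variable is a Lipschitz function of the data point in the $\infty$-Wasserstein distance. Let $Z$ be a closed $N$-manifold and $M$ a compact $n$-manifold, with $N>n$ and $N\geq 3$. We prove that a map $Z\to M$ is homotopic to a stable generator if and only if the image of $\pi_1(Z)$ has finite index in $\pi_1(M)$. For piecewise linear data the generator is a finite ReLU network. The dimension bound is sharp: when $N=n$, even continuity of the conditional law forces the generator to be a branched covering. In particular, the cube $[0,1]^N$ stably generates a closed $n$-manifold exactly when its fundamental group is finite and $N\geq n+1$. The main step is a topological theorem. For $n\geq2$, every $\pi_1$-surjective map from a closed $(n+1)$-manifold to a compact $n$-manifold is homotopic to an open piecewise linear map whose fibers are connected graphs. We apply the results to orbit spaces of non-free group actions and to pose spaces in molecular imaging.
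\end{abstract}

\section{Introduction}

A generative model pushes a simple distribution $\mu$ on a latent space $Z$ forward to a data distribution $\nu$ on a manifold $M$. Inference runs the model backwards: given a data point, one asks which latent points produced it, and with what probabilities. Both directions should be stable. If the generator is required to be a homeomorphism, this means that $Z$ must have the topology of $M$, which is usually unknown.

Puthawala, Lassas, Dokmani\'c, Pankka and de Hoop \cite{PLDPH} relaxed this requirement by allowing multivalued inverses. Their networks approximate local diffeomorphisms with bounds on the derivative and its inverse, and they motivate the inverse bound by Bayesian uncertainty quantification. They ask how the starting space should be chosen so that it generates as many manifolds as possible, and they leave orbifold targets to future work. A local diffeomorphism of closed manifolds is a covering map, so in their setting $Z$ and $M$ still have the same universal cover. A sphere then generates no simply connected manifold other than itself.

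We answer the question about starting spaces, with stability imposed directly on the Bayesian posterior. When $\dim Z=\dim M$, strong homological restrictions remain. When $\dim Z>\dim M$ and $\dim Z\geq3$, they all disappear, and one condition on fundamental groups is left. For example, the five-dimensional cube stably generates every closed simply connected smooth four-manifold, and the four-dimensional cube generates none of them stably.

\subsection{Network Description}

We use the extension-projection networks of \cite{PLDPH}. They have the form
\begin{equation}\label{eq:network}
T\circ p\circ E,
\end{equation}
where $E$ is injective, $p$ is a coordinate projection and $T$ is a homeomorphism of Euclidean space. For us $E(x)=(F(x),x)$, where $F$ is a ReLU network. This is zero padding followed by an additive coupling layer \cite{NICE}. The difference from \cite{PLDPH} is that $p$ will collapse curves in $E(Z)$, and not only finite sets.

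\subsection{Comparison to Prior Work}

\subsubsection{Topology of Latent Spaces}

A mismatch between the topologies of $Z$ and $M$ is a known obstruction for autoencoders \cite{Falorsi} and for bilipschitz flows \cite{Cornish}. Proposed remedies include building the topology of the data into the latent space \cite{Falorsi}, adding auxiliary random variables \cite{Cornish}, discarding a set of small measure \cite{KS}, and using coverings \cite{PLDPH}. We discard no set, and we determine when auxiliary variables give a Lipschitz posterior and how many are needed.

\subsubsection{Stability of Posteriors}

Posteriors in Bayesian inverse problems are locally Lipschitz in the data under general assumptions \cite{Stuart,Sprungk}. Those estimates use observation noise, and their constants deteriorate as the noise vanishes. Our posteriors are noiseless and are supported on the fibers of the generator.

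\subsubsection{Open Maps between Manifolds}

Smale \cite{Smale} showed that an open map between compact manifolds has an image of finite index on fundamental groups. The closest precedent for our work is Walsh's converse \cite{Walsh75,Walsh76}: in source dimension at least three, this condition makes a map homotopic to an open map. Walsh's maps come from an infinite limiting process, can raise dimension, and carry no metric or measure estimates. For two-dimensional targets there are tame counterparts, namely Saeki's elimination of definite folds \cite{Saeki} and the fiber-connected Morse 2-functions that Gay and Kirby \cite{GK} construct in source dimension at least four. Theorem \ref{thm:circle} gives piecewise linear maps for targets of every dimension $n\geq2$, with one-dimensional fibers.

Lipschitz maps whose fibers vary in a Lipschitz way in the Hausdorff distance are the Lipschitz quotients of \cite{BJLPS}; see \cite{Luisto} for their relation to branched coverings. Stable generators belong to this class, but must also move the probability on each fiber at bounded speed.

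\subsection{Our Contribution}

The main result is Theorem \ref{thm:main}. For $\dim Z>\dim M$, $\dim Z\geq3$ and every $q\in[1,\infty]$, it determines the homotopy classes that contain a generator whose posterior is Lipschitz in the $q$-Wasserstein distance. Theorem \ref{thm:obstructions} shows that the extra dimension cannot be dropped, and Theorem \ref{thm:circle} contains the topological construction. The construction is finite, so the resulting networks are exact (Corollary \ref{cor:network}). Section \ref{sec:applications} identifies starting spaces of optimal dimension and treats quotient orbifolds.

\section{Theoretical development}

Throughout, $Z$ and $M$ are compact connected piecewise linear (PL) manifolds of dimensions $N$ and $n\geq1$, with piecewise Euclidean path metrics. They need not be orientable, and they may have boundary unless called closed. Further terms are collected in Appendix \ref{app:terms}.

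A probability measure is \emph{regular} if, for some triangulation, it has a positive Lipschitz density on each closed top-dimensional simplex. It is a \emph{PL measure} if these densities are constant. Smooth triangulations are bilipschitz, so compact Riemannian manifolds with positive Lipschitz densities are included.

\subsection{Stable generators and their obstructions}

\begin{definition}[Stable generator]
A \emph{generator} from $(Z,\mu)$ to $(M,\nu)$ is a Lipschitz map $g\colon Z\to M$ with $g_\#\mu=\nu$. A \emph{posterior} of $g$ is a measurable family of probability measures $(\mu_y)_{y\in M}$ with $\mu_y(g^{-1}(y))=1$ and $\mu=\int\mu_y\,d\nu(y)$. For $q\in[1,\infty]$, the generator is \emph{$q$-stable} if it has a posterior such that, for some $L$,
\begin{equation}\label{eq:stable}
W_q(\mu_y,\mu_{y'})\leq L\,d_M(y,y')\qquad\text{for all }y,y'\in M.
\end{equation}
It is \emph{stable} if it is $\infty$-stable.
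\end{definition}

Stability is the strongest of these conditions. It says that posterior samples for $y$ and $y'$ can be coupled so that they are almost surely within distance $L\,d_M(y,y')$. It also controls the whole multivalued inverse, in the Hausdorff distance $d_H$.

\begin{lemma}[Stability of Multivalued Inverses]\label{lem:hausdorff}
Let $\mu$ and $\nu$ be regular and let $g$ be stable. Then $\supp\mu_y=g^{-1}(y)$ for every $y$, and
\[
d_H\big(g^{-1}(y),g^{-1}(y')\big)\leq L\,d_M(y,y').
\]
In particular $g$ is open. If $g$ is a $C^1$ map between closed smooth manifolds, it is a submersion.
\end{lemma}

Appendix \ref{app:hausdorff} contains the proof. The next theorem gives two obstructions that apply under weaker forms of stability.

\begin{theorem}[Obstructions to Stability]\label{thm:obstructions}
Let $g$ be a generator between regular measures. Then $N\geq n$, and the following hold.
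\begin{enumerate}
\item If $g$ is $q$-stable for some $q>1$, then $g_*\pi_1(Z)$ has finite index in $\pi_1(M)$.
\item Suppose that $N=n$ and that $g$ has a weakly continuous posterior. Then $g$ is open and finite-to-one. If $Z$ and $M$ are closed and oriented, then $\deg g\neq0$, so their Betti numbers satisfy $b_k(M)\leq b_k(Z)$ for all $k$. If $M$ is closed, then $Z$ is not a cube.
\end{enumerate}
\end{theorem}

This is proved in Appendix \ref{app:obstructions}.

\subsection{Circle fibrations with singular fibers}

The Hopf map $S^3\to S^2$ is a stable generator of the uniform distribution, although $b_2(S^2)>b_2(S^3)$. Circle bundles are rare, but the next theorem shows that they become abundant once some fibers are allowed to be graphs.

\begin{theorem}[Singular Circle Fibrations]\label{thm:circle}
Let $Z$ be closed and $N=n+1\geq3$. Every continuous map $f\colon Z\to M$ that is surjective on fundamental groups is homotopic to an open PL map $g$ such that
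\begin{enumerate}
\item every fiber of $g$ is a connected finite graph with at least one edge;
\item the fibers over the complement of an $(n-1)$-dimensional polyhedron are circles.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:circle}. The fibers of a map in general position consist of several circles, which appear and disappear as the base point moves. We splice these circles together over each simplex of $M$. Each splice adds a handle to $Z$. The splices can be ordered so that every new handle is traversed by a loop in a single singular fiber, and surgery on these loops restores $Z$ while keeping the fibers connected.

\subsection{Existence of stable generators}

Posterior mass can flow along a connected fiber at bounded speed. This leads to our main result.

\begin{theorem}[Existence of Stable Generators]\label{thm:main}
Let $Z$ be closed, $N>n$ and $N\geq3$. Let $\mu$ and $\nu$ be regular measures on $Z$ and $M$, and let $f\colon Z\to M$ be continuous. The following are equivalent.
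\begin{enumerate}
\item The subgroup $f_*\pi_1(Z)$ has finite index in $\pi_1(M)$.
\item The map $f$ is homotopic to a $q$-stable generator from $(Z,\mu)$ to $(M,\nu)$ for some $q>1$.
\item The map $f$ is homotopic to a stable generator from $(Z,\mu)$ to $(M,\nu)$.
\end{enumerate}
Without any condition on fundamental groups, $f$ is homotopic to a $1$-stable generator. If $\mu$ and $\nu$ are PL measures, all these generators can be chosen PL.
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{example}[Smooth generators do not suffice]
There is a stable generator from $S^5$ to $S^2\times S^2$, both with the uniform distribution. There is none from $S^4$, by Theorem \ref{thm:obstructions}. No stable generator from $S^5$ is $C^1$. Indeed, by Lemma \ref{lem:hausdorff} it would be a circle bundle, and the homotopy exact sequence would give $\mathbb Z^2\cong\pi_1(S^1)$.
\end{example}

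\begin{corollary}[Exact Networks]\label{cor:network}
Suppose that the equivalent conditions of Theorem \ref{thm:main} hold, that $Z\subset\R^{m_1}$ is a polyhedron, and that $\mu$ is a PL measure.
\begin{enumerate}
\item If $M\subset\R^{m_2}$ is a polyhedron and $\nu$ is a PL measure, the stable generator can be taken of the form \eqref{eq:network}, with $E$ a finite bilipschitz ReLU network and $T$ the identity.
\item If $M\subset\R^{m_2}$ is a smooth submanifold and $\nu$ has a positive Lipschitz density, the same holds after padding $M$ with zeros, with $T$ a composition of two additive coupling maps defined by Lipschitz functions.
\end{enumerate}
\end{corollary}

See Appendix \ref{app:network} for the proof.

\section{Applications and Implications}\label{sec:applications}

\subsection{Choice of Starting Space}

Let $Z_r$ be the connected sum of $r$ copies of $S^1\times S^n$, with $Z_0=S^{n+1}$.

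\begin{corollary}[Universal Starting Spaces]\label{cor:start}
Let $M$ be a closed $n$-manifold, $n\geq2$, and give all spaces regular measures.
\begin{enumerate}
\item There is a stable generator $[0,1]^N\to M$ if and only if $\pi_1(M)$ is finite and $N\geq n+1$.
\item There is a stable generator $Z_r\to M$ if and only if $\pi_1(M)$ has a subgroup of finite index that can be generated by $r$ elements.
\end{enumerate}
For PL measures the generators can be chosen PL.
\end{corollary}

Appendix \ref{app:start} gives the proof. To choose a starting space it is therefore enough to know the dimension of the data and a bound on the number of generators of its fundamental group. For $n\geq4$, no closed oriented $n$-manifold works even for all simply connected $M$, because their Betti numbers are unbounded.

\subsection{Orbit Spaces of Group Actions}

The group actions treated in \cite{PLDPH} have orbits of constant size. Stability of the posterior still makes sense where orbits merge, so we can drop this assumption.

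\begin{corollary}[Generation of Quotient Orbifolds]\label{cor:orbifold}
Let a finite group $\Sigma$ act by isometries on a closed Riemannian $n$-manifold $M$, $n\geq2$, preserving a regular measure $\nu$. Give $M/\Sigma$ the quotient metric and the image of $\nu$. If $\pi_1(M)$ is generated by $r$ elements, there is a stable generator $Z_r\to M/\Sigma$. If $\pi_1(M)$ is finite, there is a stable generator $[0,1]^{n+1}\to M/\Sigma$.
\end{corollary}

This is proved in Appendix \ref{app:orbifold}.

\subsection{Cryogenic Electron Microscopy}

The poses of a rigid molecule with finite symmetry group $\Sigma$ form the closed three-manifold $\mathrm{SO}(3)/\Sigma$, whose fundamental group is finite. By Corollary \ref{cor:start}, the cube $[0,1]^4$ stably generates every regular pose distribution, whatever $\Sigma$ is, and no cube of lower dimension does. The viewing directions form the orbifold $S^2/\Sigma$, for which $[0,1]^3$ suffices. Thus the latent space can be fixed before the symmetry is known.

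A freely rotating subunit changes the answer. The configuration space $\mathrm{SO}(3)\times S^1$ is not stably generated by a cube of any dimension, but it is stably generated by $S^1\times S^4$.

\section{Conclusion}

A closed latent manifold of dimension at least three, and larger than that of the data, stably generates the data exactly when it admits a map whose image on fundamental groups has finite index. For PL data an extension-projection network does this exactly. These are existence results. We have not bounded the size of the network or the constant in \eqref{eq:stable} in terms of the geometry of $M$, and we make no claim that training finds these generators.

\appendix

\section{Definition of Terms}\label{app:terms}

The distance $W_q(\alpha,\beta)$ is the infimum of $\|d(X,X')\|_{L^q}$ over all couplings $(X,X')$ of $\alpha$ and $\beta$. On a compact metric space, $W_\infty(\alpha,\beta)\leq r$ if and only if $\alpha(A)\leq\beta(A^r)$ for every closed set $A$, where $A^r$ is its closed $r$-neighborhood (Strassen's theorem). The definition of a stable generator applies unchanged to compact metric spaces with probability measures.

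In a triangulation of $M$, a \emph{cell} is a closed $n$-simplex and a \emph{wall} is a closed $(n-1)$-simplex. A wall is \emph{interior} if it is not contained in $\partial M$. A property holds for \emph{generic} fibers if it holds over the complement of an $(n-1)$-dimensional polyhedron.

A map is \emph{open at $x$} if it takes every neighborhood of $x$ to a neighborhood of the image of $x$. A PL map $Z\to M$ is \emph{almost open} if it is open at every point outside a subpolyhedron of codimension at least two in $Z$. Let $Z$ be closed of dimension $n+1$. For a simplexwise affine map to $\R^n$, almost openness means the following.
\begin{itemize}
\item[(A)] The map has rank $n$ on each $(n+1)$-simplex. If it has rank $n-1$ on an $n$-simplex, it sends the two adjacent $(n+1)$-simplices to opposite sides of the image of that simplex.
\end{itemize}

We use the following standard facts of PL topology; see \cite{RS,Moise}.
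\begin{itemize}
\item[(P1)] A PL map $g$ of compact polyhedra can be made simplicial, with finitely many given subpolyhedra as subcomplexes. It is then locally a product along each open simplex of the target. In our setting, a point in the relative interior of a wall has a neighborhood $J\times B$ such that $g^{-1}(J\times B)\cong S\times B$ and $g=g_S\times\mathrm{id}$. Here $B$ is an $(n-1)$-ball in the wall, and $J$ is $[-1,1]$ for an interior wall and $[0,1]$ otherwise. Subcomplexes are products too. The compact surface $S$ is called the \emph{slice}.
\item[(P2)] A top-dimensional PL ball in the interior of a PL manifold is standardly embedded. Hence cutting the manifold along a codimension-one face of such a ball has the same effect, up to PL homeomorphism, as removing an open ball around that face.
\item[(P3)] A $1$-handle and a $2$-handle cancel if the attaching circle of the $2$-handle meets the belt sphere of the $1$-handle once, transversally.
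\item[(P4)] A polyhedron homeomorphic to a $3$-manifold is a PL manifold, and its PL structure is unique relative to the boundary.
\end{itemize}

\section{Proofs}

\subsection{Helper Lemmas}

The first lemma is a version of Moser's theorem \cite{Moser}. Its PL case appears in \cite{HP}. We include a proof of the form that we need.

\begin{lemma}[Changing the Measure]\label{lem:moser}
Let $\alpha,\beta$ be regular measures on a compact connected PL $k$-manifold, $k\geq 1$. There is a bilipschitz homeomorphism $h$, homotopic to the identity, with $h_\#\alpha=\beta$. If both measures are PL, then $h$ can be chosen PL.
\end{lemma}

\begin{proof}
Suppose first that both densities are constant on the $k$-simplices of one triangulation. Two adjacent simplices $F*v_1$ and $F*v_2$ form the join of $\partial F$ with the broken segment $[v_1,b]\cup[b,v_2]$, where $b$ is the barycenter of $F$. A measure with constant density on each simplex corresponds to a measure with constant density on each half of the segment. Given two such measures of equal mass, take the monotone map between them on the segment and join it with the identity of $\partial F$. The resulting PL homeomorphism carries one measure to the other and fixes the boundary of the join. Since the dual graph is connected, finitely many such moves carry $\alpha$ to $\beta$.

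In general, it now suffices to carry a positive Lipschitz density $\rho$ on a simplex $\Delta$ to its mean $\bar\rho$ by a bilipschitz map fixing $\partial\Delta$. Use polar coordinates $(r,\theta)\in[0,1]\times\partial\Delta$ about the barycenter, and put
\[
\rho_1=(1-\chi(r))\rho+\chi(r)\bar\rho+a(\theta)\eta(r).
\]
Here $\chi$ is a cutoff equal to $1$ near $r=1$, and $\eta$ is a fixed bump at $r=1/2$. The Lipschitz function $a$ is chosen so that $\int_0^1(\rho_1-\rho)r^{k-1}dr=0$ on every ray. If the support of $\chi$ is thin, then $\rho_1>0$. Monotone rearrangement along the rays carries $\rho$ to $\rho_1$. It is bilipschitz, and it is the identity on $\partial\Delta$ and near the barycenter.

The function $\rho_1-\bar\rho$ is Lipschitz, has mean zero and has compact support in $\inte\Delta$. It is therefore the divergence of a compactly supported Lipschitz vector field $V$: split it into mean-zero functions supported in cubes, and integrate one coordinate at a time. The flow of $V/((1-t)\rho_1+t\bar\rho)$, for $0\leq t\leq1$, carries $\rho_1$ to $\bar\rho$.
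\end{proof}

\begin{lemma}[Composition]\label{lem:composition}
For $q\in\{1,\infty\}$, a composition of $q$-stable generators is $q$-stable.
\end{lemma}

\begin{proof}
Let $(Z,\mu)\to(X,\lambda)\to(M,\nu)$ have posteriors $\mu_x$ and $\lambda_y$, with constants $L_1$ and $L_2$. Then $\kappa_y=\int\mu_x\,d\lambda_y(x)$ is a posterior of the composition. For $q=1$, the bound $L_1L_2$ follows by testing against $1$-Lipschitz functions. For $q=\infty$, put $r=L_2d(y,y')$ and couple $\lambda_y$ with $\lambda_{y'}$ so that $d(x,x')\leq r$. Integrating $\mu_x(A)\leq\mu_{x'}(A^{L_1r})$ gives $\kappa_y(A)\leq\kappa_{y'}(A^{L_1r})$.
\end{proof}

\begin{lemma}[An Explicit Posterior]\label{lem:posterior}
Let $Z$ be closed, $N=n+1$, and let $g\colon Z\to M$ be an almost open PL map such that $g^{-1}(y)$ is infinite for every $y\in M$. For each PL measure $\nu$ there is a PL measure $\mu$ for which $g$ is a $1$-stable generator. If the generic fibers are connected, then $g$ is stable and open, and all fibers are connected graphs.
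\end{lemma}

\begin{proof}
Make $g$ simplicial so that $\nu$ has constant density on each cell. Write $t_v(y)$ for the barycentric coordinate of $y$ at the vertex $v$. Each $(n+1)$-simplex $\Delta$ maps onto a cell $\tau$ and collapses exactly one edge $[a,b]$, to a vertex $v(\Delta)$. For $y\in\tau$ the fiber in $\Delta$ is the segment
\[
I_\Delta(y)=t_{v(\Delta)}(y)\,[a,b]+\sum_{v\neq v(\Delta)}t_v(y)\,x_v ,
\]
where $x_v$ is the vertex of $\Delta$ over $v$. Each $\Delta$ has exactly two $n$-faces that map onto $\tau$. The simplices over $\tau$ therefore form cyclic chains, one for each circle in the fibers over $\inte\tau$.

Let $k(v,\tau)$ be the number of simplices $\Delta$ over $\tau$ with $v(\Delta)=v$. Suppose that $\tau$ and $\tau'$ share a wall $w$ containing $v$. The face of such a $\Delta$ over $w$ is an $n$-simplex. By (A), the other $(n+1)$-simplex at this face lies over $\tau'$. This gives a bijection, so $k(v,\tau)=k(v,\tau')$. The cells containing $v$ are connected through walls containing $v$, so $k(v,\tau)=k_v$ depends only on $v$. Since the fiber over $v$ contains an edge, $k_v\geq1$.

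For $y\in\tau$ define
\begin{equation}\label{eq:posterior}
\mu_y=\sum_{g(\Delta)=\tau}\frac{t_{v(\Delta)}(y)}{k_{v(\Delta)}}\,\mathrm{Unif}\big(I_\Delta(y)\big).
\end{equation}
Its mass is $\sum_vt_v(y)=1$. For $y\in w$, the bijection shows that $\tau$ and $\tau'$ give the same measure, because terms with $v(\Delta)\notin w$ vanish. The cells containing $y$ are connected through walls containing $y$, so $\mu_y$ is well defined on $M$.

Traversing $I_\Delta(y)$ with velocity $k_{v(\Delta)}(b-a)$ gives an affine bijection from
\[
\{(y,u):y\in\tau,\ 0\leq u\leq t_{v(\Delta)}(y)/k_{v(\Delta)}\}
\]
onto $\Delta$. Hence $\mu=\int\mu_y\,d\nu(y)$ has constant positive density on $\Delta$. It is a PL measure, $g_\#\mu=\nu$, and \eqref{eq:posterior} is a posterior. On each cell the weights in \eqref{eq:posterior} and the endpoints of the segments are affine in $y$. So $y\mapsto\mu_y$ is $W_1$-Lipschitz on each cell, and hence on $M$.

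Suppose that the generic fibers are connected. Then there is only one cyclic chain over $\tau$. Traverse its segments in order, spending on each a time equal to its weight in \eqref{eq:posterior}. This defines a continuous PL map
\begin{equation}\label{eq:sampler}
\gamma_\tau\colon\tau\times[0,1]\to Z
\end{equation}
such that $\gamma_\tau(y,U)$ has law $\mu_y$ when $U$ is uniform on $[0,1]$. Using the same $U$ for $y$ and $y'$ shows that $y\mapsto\mu_y$ is $W_\infty$-Lipschitz on each cell, and hence on $M$. By Lemma \ref{lem:hausdorff}, $g$ is open and $g^{-1}(y)=\supp\mu_y=\gamma_\tau(\{y\}\times[0,1])$, which is a connected graph.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hausdorff}}\label{app:hausdorff}

\begin{proof}
We have $d_H(\supp\mu_y,\supp\mu_{y'})\leq W_\infty(\mu_y,\mu_{y'})$. Since the supports vary continuously, the set $\{x:x\in\supp\mu_{g(x)}\}$ is closed. It has full $\mu$-measure, and $\mu$ has full support, so it is all of $Z$. This proves the first two claims. It follows that $g(B(x,Lr))\supset B(g(x),r)$ for all $x$ and $r$. Thus $g$ is open, and in the $C^1$ case its derivative is surjective everywhere.
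\end{proof}

\subsection{Proof of Theorem \ref{thm:obstructions}}\label{app:obstructions}

\begin{proof}
A generator is a Lipschitz surjection, so $N\geq n$.

(1) We may assume $1<q<\infty$. By Lisini's theorem \cite{Lisini}, every Lipschitz curve of measures in $W_q$ is the family of marginals of a random continuous path. Apply this to $t\mapsto\mu_{\alpha(t)}$, where $\alpha$ is a Lipschitz loop at $y_0\in M$. Almost surely the random path lies over $\alpha(t)$ for all rational $t$, and hence for all $t$. So $\alpha$ has a continuous lift to $Z$, which need not be closed.

Let $\widetilde M\to M$ be the covering associated with $g_*\pi_1(Z)$, and let $\tilde g\colon Z\to\widetilde M$ lift $g$. The set $F=\tilde g(g^{-1}(y_0))$ is compact and discrete, hence finite. By the preceding paragraph, the monodromy of every element of $\pi_1(M,y_0)$ takes some point of $F$ to some point of $F$. Therefore $\pi_1(M,y_0)$ is a finite union of cosets of conjugates of $g_*\pi_1(Z)$. If a group is a finite union of cosets of subgroups, one of those subgroups has finite index \cite{Neumann}.

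(2) Let $\rho_\mu,\rho_\nu$ be the densities and $J$ the absolute Jacobian of $g$. The set $\{J=0\}$ has an image of measure zero, so it is $\mu$-null. The area formula gives, for almost every $y$,
\[
\mu_y=\sum_{x\in g^{-1}(y)}\frac{\rho_\mu(x)}{J(x)\rho_\nu(y)}\,\delta_x .
\]
The weights are at least some constant $c>0$. The finitely supported probability measures with all weights at least $c$ form a weakly closed set, on which the support is continuous in the Hausdorff distance. So every $\mu_y$ has at most $1/c$ atoms, and $\supp\mu_y$ is continuous in $y$. As in Appendix \ref{app:hausdorff}, $\supp\mu_y=g^{-1}(y)$. Hence $g$ is open and finite-to-one.

By the Chernavskii--V\"ais\"al\"a theorem \cite{Vaisala}, a discrete open map between connected oriented $n$-manifolds without boundary is sense-preserving or sense-reversing. For closed manifolds its degree is therefore nonzero, and Poincar\'e duality gives the inequalities of Betti numbers.

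Finally, suppose that $Z$ is a cube and $M$ is closed. The lift $\tilde g$ of $g$ to the universal cover is open and has compact image, so the universal cover is closed, and it is orientable. Precompose $\tilde g$ with the map that folds $S^n$, viewed as the double of the cube, onto the cube. The result is discrete, open and null-homotopic, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:circle}}\label{app:circle}

Call a PL map from a closed $(n+1)$-manifold to $M$ \emph{good} if it is almost open, the fiber over every point is infinite, and the generic fibers are connected. By Lemma \ref{lem:posterior}, it suffices to find a good map homotopic to $f$. We first show that good maps survive surgery along a circle in a fiber. The proof uses the classical description of a surface by a graph and flat cylinders, as in \cite{Strebel}.

\begin{lemma}[Surgery in a Fiber]\label{lem:surgery}
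Let $n\geq2$ and let $g\colon Z\to M$ be good. Let $J\times B$ and $S\times B$ be as in \textup{(P1)}, and put $\Gamma=g_S^{-1}(0)$. Let $c\subsetneq\Gamma$ be an embedded circle that is two-sided in $S$. Then some manifold obtained by surgery on $c\times\{\mathrm{pt}\}$ inside $S\times B$ has a good map to $M$. This map agrees with $g$ outside $S\times B$ and sends the surgered copy of $S\times B$ into $J\times B$.
\end{lemma}

\begin{proof}
Over each component of $J\setminus\{0\}$, the surface $S$ is a single annulus. By almost openness, every edge of $\Gamma$ lies in the closure of each annulus. Thus $S$ is obtained by attaching one or two cylinders $S^1\times[0,1]$ to $\Gamma$, along closed edge paths that each use every edge. The function $|g_S|$ is the second coordinate on the cylinders. Give all edges length one, and divide each cylinder into rectangles $e\times[0,1]$, one for each passage through an edge $e$.

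For $s\in[1,2]$, let $S_s$ be the complex with the same gluing pattern in which the edges of $c$, and their rectangles, have width $s-1$. Since $c\neq\Gamma$, the cylinders keep positive circumference. The complex $S_1$ is homeomorphic to $S/c$. As $c$ is two-sided, $S_1$ is obtained from a surface $S'$ by identifying two points, where $S'$ is the result of surgery on $S$ along $c$. Put $S_s=S'$ for $s\in[0,1)$, with the two points meeting at $s=1$.

The widths are affine in $s$, so the $S_s$ form a three-dimensional polyhedron $W$ with a PL map to $J\times[0,2]$. Its fibers off $\{0\}\times[0,2]$ are circles, and its other fibers contain an edge. The map is open except possibly at the vertices of the graphs, which form a one-dimensional set.

The part of $W$ with $s\geq1$ is homeomorphic to $S\times[1,2]$ with $c\times\{1\}$ collapsed to a point. To see this, give the rectangles of $c$ the width $\max(t,s-1)$ at height $t$, and match the horizontal circles of the two models by normalized arc length. The part with $s\leq1$ is $S'\times[0,1]$ with two points of $S'\times\{1\}$ identified. Thus $W$ is the elementary cobordism obtained from $S\times I$ by attaching a $2$-handle along $c$. By (P4) this holds in the PL sense.

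Write $B=B_0\cup(S^{n-2}\times[0,2])$, where $B_0$ is a smaller ball and $\partial B=S^{n-2}\times\{2\}$. Replace $S\times B$ by
\[
(S'\times B_0)\cup(W\times S^{n-2}),
\]
with its natural PL map to $J\times B$. The resulting map is good. Let $A\cong S^1\times I$ be a neighborhood of $c$ in $S$. On the level of manifolds, we have removed $A\times B_0\cong S^1\times D^n$ and inserted
\[
(D^2\times\partial I\times B_0)\cup(D^2\times I\times\partial B_0)\cong D^2\times S^{n-1}.
\]
This is a surgery on $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
There are five steps. The use of arcs with null-homotopic image in Step 1 is a classical device, also found in constructions of monotone maps such as \cite{Walsh75}. The procedure in Step 3 is modeled on Stallings' folding of graphs \cite{Stallings}.

\medskip\noindent\textbf{Step 1: An almost open map with boxes and pipes.}
Let $M^+$ be $M$ with an external collar attached along $\partial M$. Let $\phi\colon M^+\to M$ be the identity on $M$ and reflect the external collar onto an internal one. This PL map is open and finite-to-one on $\inte M^+$. If $M$ is closed, then $M^+=M$. We regard $f$ as a map into $\inte M^+$.

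Choose finitely many pairs of PL $n$-balls $V_j'\subset\inte V_j$ in $\inte M^+$ such that the interiors of the $V_j'$ cover $M$. Embed the \emph{boxes} $V_j\times[-1,1]$ disjointly in $Z$. After a homotopy, $f$ is the projection to $V_j$ on the $j$th box.

For each $j<k$ and each component of $\inte V_j'\cap\inte V_k'\cap\inte M$, choose a small $n$-ball $b$ in that component. Take all these balls disjoint. Join the centers of the copies of $b\times\{1\}$ in boxes $j$ and $k$ by an arc outside the boxes. Its image under $f$ is a loop. Since $f_*$ is surjective and $N\geq3$, we can choose the arcs embedded, disjoint, and with null-homotopic images.

Thicken each arc to a \emph{pipe} $b\times[0,1]$, attached to the two boxes by the identity of $b$. This requires the orientations of its ends to be compatible. If they are not, first prolong the arc around box $k$ to $b\times\{-1\}$, which reverses the compatibility and leaves the image null-homotopic. After a homotopy relative to the boxes, $f$ is the projection to $b$ on each pipe. Let $H$ be the union of the boxes and pipes. By starting with slightly larger boxes and pipes, we may assume that $f$ is PL, and open near $H$.

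We now make $f$ almost open without changing it on $H$. Cover $Z$ by finitely many compact polyhedra $A_l$, each mapped into a PL chart. Suppose that $f$ is almost open near $C=H\cup A_1\cup\dots\cup A_{l-1}$. Triangulate a neighborhood of $A_l$ so that $f$ is simplexwise affine in the chart and $C$ and $A_l$ meet it in subcomplexes. For the simplices meeting $A_l$, move the images of their vertices outside $H$ slightly, into general position. Condition (A) is preserved by small moves, so it still holds for the simplices meeting $C$. Every simplex of dimension at least $n$ that meets $A_l$ and misses $C$ now has rank $n$. So $f$ is almost open near $C\cup A_l$.

After finitely many steps, $g_0=\phi\circ f\colon Z\to M$ is almost open and homotopic to the original map. Each of its fibers contains a segment of a box.

\medskip\noindent\textbf{Step 2: Tubes and plates.}
Make $g_0$ simplicial, with the boxes, the sets $V_j'\cap M$ and the balls $b$ as subcomplexes. From now on, cells and walls refer to this fixed triangulation of $M$.

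A \emph{tube} over a cell $\tau$ is a component of the preimage of $\inte\tau$. It is a trivial circle bundle over $\inte\tau$. A tube is \emph{large} if it contains $\inte\tau\times(-1,1)$ in some box $j$ with $\tau\subset V_j'$, and \emph{small} otherwise. A \emph{plate} of a tube is the image of a PL section over the closed cell $\tau$ whose interior lies in the tube.

Push a plate slightly along the fibers, by an amount that is positive over $\inte\tau$ and zero over $\partial\tau$. The region swept out is a PL $(n+1)$-ball with the plate as a face. We call it a \emph{lens}. It has just one point over each point of $\partial\tau$.

We choose a finite supply of plates as follows.
\begin{itemize}
\item For each $j$ and each cell $\tau\subset V_j'$, take plates $\tau\times\{t\}$ in box $j$, with $|t|<1$. We call these \emph{levels}. Take more than twice as many of them as there are tubes in total, and use a different height $t$ for every level.
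\item For each small tube, take one plate which is an $n$-simplex disjoint from the interiors of the boxes. Such a simplex exists because a circle fiber cannot stay inside one box.
\end{itemize}
The plates have disjoint interiors, and each level is disjoint from all other plates.

We also arrange that, over a small open subset of each wall, all plates are pairwise disjoint. Consider a small tube near a point in the relative interior of the wall. If its circles shrink to a point at the wall, the closure of the tube contains a whole neighborhood of that point in the slice, so no other plate passes through it. Otherwise the circles converge to a nonconstant edge path, and we slide the plate slightly along the fibers, near this part of the wall, until it avoids the other plates there.

By (P1), each wall $w$ now contains a small ball $O_w$ near which the map and the plates are products and the plates are disjoint. Let $S_w$ be the slice and $\Gamma_w\subset S_w$ the fiber. In $S_w$, the plates over cells containing $w$ are disjoint arcs from $\partial S_w$ to distinct points of $\Gamma_w$, which we call their \emph{tips}. The closure of a tube over such a cell meets $\Gamma_w$ in a nonempty connected set, its \emph{trace}, which contains the tips of its plates. Give each $\Gamma_w$ a path metric, with infinite distance between components.

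\medskip\noindent\textbf{Step 3: Splicing.}
We construct maps $g_i\colon Z^{(i)}\to M$, starting with $Z^{(0)}=Z$. The terms tube, trace, $S_w$ and $\Gamma_w$ will refer to the current map.

Call $(D,D',w)$ \emph{admissible} if $D$ and $D'$ are unused plates of different tubes over one cell $\tau$, the plate $D'$ is a level, $w$ is a wall of $\tau$, and the two tips lie in the same component of $\Gamma_w$. If there is no admissible triple, stop. Otherwise choose one, $(D_i,D_i',w_i)$, whose tips are at the \emph{least} distance, and a shortest path between the tips.

Cut $Z^{(i-1)}$ along the disjoint discs $D_i$ and $D_i'$. Each of the two new boundary spheres is the double of $\tau$. Glue them together by a homeomorphism that commutes with the maps to $\tau$. There are two such gluings, which differ by exchanging the sides of $D_i$. The gluing identifies the two tips and closes the shortest path to an embedded circle $c_i\subset\Gamma_{w_i}$. We choose the gluing for which $c_i$ is an orientation-preserving loop. This defines $Z^{(i)}$ and $g_i$.

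By (P2), this \emph{splice} is a surgery on a $0$-sphere. The unused plates and their thin lenses avoid the interiors of $D_i$ and $D_i'$, so they persist in $Z^{(i)}$. They stay embedded, because the new identifications take place within fibers over walls, where each lens has at most one point. Unused levels remain disjoint from all other plates. So the procedure can be repeated.

The map $g_i$ is almost open, since it is open at interior points of the seams, which are sections, and the boundaries of the seams have codimension two. Its fibers are infinite. Over $\inte\tau$, two circles have been cut and reconnected into one, so two tubes have become one large tube. The other tubes are unchanged. Therefore the procedure stops, say after $m$ steps. At every stage, each large tube has an unused level and each small tube has its unused plate.

The circle $c_i$ stays embedded in $\Gamma_{w_i}$ under all later splices. Indeed, a later splice changes this graph only by identifying its own two tips. Its plates belonged to different tubes at step $i$ as well. If both tips lay on $c_i$, they would be interior points of the shortest path chosen at step $i$. They would then have given an admissible triple at smaller distance, contrary to our choice.

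Also, $c_i$ is not all of $\Gamma_{w_i}$. At the point where the tips of $D_i$ and $D_i'$ were identified, the graph has two edges from the box and at least one more.

\medskip\noindent\textbf{Step 4: The map $g_m$ is good.}
Since no admissible triple remains, the following holds.
\begin{itemize}
\item[$(*)$] If two tubes over the same cell have traces in the same component of some $\Gamma_w$, and one of them is large, then they are equal.
\end{itemize}

We first show that each cell has exactly one large tube. Fix $j<k$ and a component of $\inte V_j'\cap\inte V_k'\cap\inte M$. Over a cell in its ball $b$, the pipe puts boxes $j$ and $k$ in the same tube. Suppose that they are in the same tube over a cell $\tau'$, and let $\tau$ be adjacent to $\tau'$ across a wall $w$ within this component. The segments of boxes $j$ and $k$ in $\Gamma_w$ belong to one trace, and hence to one component of $\Gamma_w$. By $(*)$, the two boxes are in the same tube over $\tau$. Every cell of the component is reached in this way, which proves the claim.

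If $w$ is an interior wall, its two cells lie in a common $V_j'$. So the traces of their large tubes share a segment of box $j$. By $(*)$, for any wall, every tube whose trace meets the trace of a large tube is itself large.

Now say that an $(n+1)$-simplex of the original triangulation of $Z$ is \emph{attached} if its original tube has become part of a large tube of $g_m$. Consider two such simplices with a common $n$-face. If this face maps onto a cell, they belong to the same tube. If it maps onto a wall, the traces of their tubes meet. In both cases, if one simplex is attached then so is the other. Since $Z$ is a connected manifold, all simplices are attached. So $g_m$ has one tube over each cell, and it is good.

\medskip\noindent\textbf{Step 5: Restoring the manifold.}
Choose disjoint balls $B_i\subset O_{w_i}$, with disjoint product neighborhoods in $M$, and place $c_i$ over the center of $B_i$.

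In its slice in $Z^{(i)}$, the circle $c_i$ meets the plates used in later splices only at their tips. Push it slightly off each such tip, to the side away from the plate, and call the result $c_i'$. The circles $c_i'$ are disjoint, and $c_i'$ misses all plates used after step $i$. In $Z^{(m)}$, the circle $c_i'$ is still isotopic to $c_i$ within the slice, because no two tips on $c_i$ have been identified after step $i$. In particular, $c_i$ is orientation-preserving in $Z^{(m)}$, and so it is two-sided in the slice.

Apply Lemma \ref{lem:surgery} to every $c_i$, over $B_i$. We obtain a good map $g'\colon Z'\to M$.

Let $X$ be the cobordism from $Z$ to $Z'$ formed by the traces of all the surgeries. It has a $1$-handle for each splice and a $2$-handle attached along each $c_i$, or equivalently along each $c_i'$. Each surgery takes place in a region that is mapped, both before and after, into one contractible subset of $M$. This subset is a regular neighborhood of a cell, or a ball $J\times B_i$. Hence $g_0$ and $g'$ extend to a continuous map $X\to M$.

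The $k$th $1$-handle can be attached in an arbitrarily small neighborhood of $D_k\cup D_k'$, and so away from $c_i'$ for $i<k$. We may therefore attach the $i$th $2$-handle immediately after the $i$th $1$-handle. As belt sphere of that $1$-handle we can take the boundary of a thin box around the level $D_i'$, which is parallel to the seam. The path defining $c_i$ is simple and starts at the tip of $D_i'$, so it leaves the thin box once and does not return. Thus $c_i'$ meets the belt sphere once, transversally.

By (P3) the handles cancel in pairs, and $X\cong Z\times[0,1]$ relative to $Z$. The product structure gives a PL homeomorphism $h\colon Z\to Z'$ with $g'\circ h$ homotopic to $g_0$. The map $g'\circ h$ is good, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Theorem \ref{thm:obstructions}.

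Assume (1). Let $\widetilde M\to M$ be the finite covering associated with $f_*\pi_1(Z)$, and put $Y=\widetilde M\times[0,1]^{N-n-1}$. Choose a PL measure $\nu_0$ on $M$. Let $\lambda$ be the product of its normalized lift with Lebesgue measure. The projection $\pi\colon(Y,\lambda)\to(M,\nu_0)$ is a stable generator: its posterior is uniform on each fiber, and lifting paths gives the required couplings.

The map $f$ lifts to a map $Z\to Y$ that is surjective on fundamental groups, and $\dim Y=N-1\geq2$. By Theorem \ref{thm:circle} and Lemma \ref{lem:posterior}, this lift is homotopic to a stable PL generator $g\colon(Z,\mu_0)\to(Y,\lambda)$, for some PL measure $\mu_0$. Lemma \ref{lem:moser} gives bilipschitz homeomorphisms $h_1$ and $h_2$, homotopic to the identity, with $(h_1)_\#\mu=\mu_0$ and $(h_2)_\#\nu_0=\nu$. They are stable generators, with point masses as posteriors. By Lemma \ref{lem:composition},
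\begin{equation}\label{eq:final}
h_2\circ\pi\circ g\circ h_1
\end{equation}
is a stable generator homotopic to $f$. It is PL when $\mu$ and $\nu$ are PL measures.

For arbitrary $f$, take $Y=M\times[0,1]^{N-n-1}$. Step 1 of Appendix \ref{app:circle} used the hypothesis on fundamental groups only to construct the pipes. Without pipes, it still gives an almost open PL map $g\colon Z\to Y$ with infinite fibers, homotopic to $(f,0)$. This map is $1$-stable by Lemma \ref{lem:posterior}, and so is \eqref{eq:final}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:network}}\label{app:network}

\begin{proof}
A PL map on a compact polyhedron in $\R^{m_1}$ extends to a continuous piecewise affine map $F$ on $\R^{m_1}$ with finitely many pieces. Every such map is a ReLU network \cite{Arora}. The map $E(x)=(F(x),x)$ is bilipschitz onto its image, and $p\circ E=F$. This proves (1).

For (2), formula \eqref{eq:final} writes the generator as $h\circ g_1$, where $g_1$ is a PL map onto a polyhedron $M_0\subset\R^k$ and $h\colon M_0\to M$ is bilipschitz. Extend $h$ and $h^{-1}$ to Lipschitz maps $H$ and $H'$ of the ambient spaces. On $\R^{m_2}\times\R^k$ put
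\[
T(u,v)=\big(u+H(v),\ v-H'(u+H(v))\big).
\]
This is a composition of two additive coupling maps, and $T(0,v)=(h(v),0)$ for $v\in M_0$. Represent the PL map $(0,g_1)$ as in (1).
\end{proof}

\subsection{Proof of Corollary \ref{cor:start}}\label{app:start}

\begin{proof}
In both parts, necessity follows from Theorem \ref{thm:obstructions}.

(2) The group $\pi_1(Z_r)$ is free of rank $r$, and there is a map from $Z_r$ to a wedge of $r$ circles that induces an isomorphism of fundamental groups. Send the circles to generators of the subgroup of finite index, and apply Theorem \ref{thm:main}.

(1) Finite coverings with lifted measures, and coordinate projections between cubes with uniform measures, are stable generators. By Lemmas \ref{lem:moser} and \ref{lem:composition}, we may assume that $M$ is simply connected and $N=n+1$, and we may choose the PL measures freely.

Theorem \ref{thm:circle} and Lemma \ref{lem:posterior} give a stable simplicial generator $S^{n+1}\to M$. Fix a cell $\tau_0$, and cut the sphere along the $n$-simplex $\gamma_{\tau_0}(\tau_0\times\{0\})$ at which the loops \eqref{eq:sampler} over $\tau_0$ begin and end. By (P2) the result is a PL $(n+1)$-ball. All other gluings between adjacent $(n+1)$-simplices are unchanged. Hence every $\gamma_\tau$ lifts to a continuous PL map into the ball, and the measures \eqref{eq:posterior} still agree across walls. The proof of Lemma \ref{lem:posterior} shows that the induced map from the ball to $M$ is a stable generator. Finally, identify the ball with the cube by a PL homeomorphism.
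\end{proof}

\subsection{Proof of Corollary \ref{cor:orbifold}}\label{app:orbifold}

\begin{proof}
Since $\nu$ is invariant, the quotient map has the posterior $|\Sigma|^{-1}\sum_{\sigma\in\Sigma}\delta_{\sigma x}$ at the orbit of $x$. Given two orbits, choose representatives $x,x'$ that realize their distance, and couple $\sigma x$ with $\sigma x'$. This shows that the quotient map is stable with constant $1$. Compose it with the generators of Corollary \ref{cor:start} and apply Lemma \ref{lem:composition}.
\end{proof}

\end{document}
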